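# Ill-Conditioned Sparse Covariance Matrix Estimation via Recursive Preconditioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance estimate is made positive definite so that it can be inverted, but a reliable inverse requires small relative error in every direction. We determine, up to a logarithmic factor, how many Gaussian samples this takes. For $d\times d$ matrices with $k$ nonzero entries per column and condition number $\kappa$, the answer for relative error $\varepsilon$ is $\min\{k^2\kappa^2,\,k\sqrt{\kappa d},\,d\}/\varepsilon^2$. The outer terms are the known guarantees for thresholding and for the sample covariance. The middle term is new, as both an upper and a lower bound. The same law governs the minimum-variance portfolio. A known zero pattern lowers it to $\min\{k\kappa,d\}/\varepsilon^2$, whereas the log-determinant estimator computed in [1] needs order $\min\{\kappa^2,d\}$ samples for every common penalty and barrier weight. Our general estimator is not computationally efficient. A variant using $O(\log\kappa)$ eigendecompositions attains the new rate when the inverse covariance has trace $O(d)$.**

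## I. Introduction

Many multivariate procedures use a covariance matrix $\Sigma$ only through its inverse. The minimum-variance portfolio [2], the adaptive beamformer [3] and Fisher's discriminant are all proportional to $\Sigma^{-1}a$ for some vector $a$. They exploit directions of low variance, so they need an estimate with small *relative* error:

$$\ell(\hat\Sigma,\Sigma):=\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|\le\varepsilon,\quad\text{that is,}\quad(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma.$$

In dimension $d$, the sample covariance $S$ achieves this with $n\asymp d/\varepsilon^2$ samples, and it is singular when $n<d$.

Sparsity is the usual way to work with fewer samples. If $\|\Sigma\|\le1$ and each column has at most $k$ nonzero entries, thresholding has absolute spectral error $O(k\sqrt{\log d/n})$ [4], [5]. This is minimax optimal for moderate $k$ [6]. Because a thresholded matrix may be indefinite, Rothman [7] introduced the estimator

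$$\arg\min_{\Sigma\succ0}\ \tfrac12\|\Sigma-S\|_{\mathrm F}^2-\tau\log\det\Sigma+\lambda\sum_{i\ne j}|\Sigma_{ij}|. \tag{1}$$

Li and Zhao [1] gave a dual proximal gradient method for (1) and its weighted form. Other repairs use eigenvalue constraints [8], [9] or linear shrinkage [10].

As observed in [8], such repairs matter only when $\Sigma$ has small eigenvalues, since otherwise thresholding is already positive definite. Yet their guarantees concern absolute error, and converting these to relative error costs a factor of the condition number $\kappa$. To our knowledge, the best available sample bound is therefore $\min\{k^2\kappa^2\log d,\,d\}/\varepsilon^2$, and the optimal dependence on $\kappa$ was unknown. Large $\kappa$ is common: the banded test matrix of [1] has $\kappa\approx2\times10^4$. Condition-free results exist for learning the graph of a sparse *inverse* covariance [11], but that is a different model.

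In this paper, we determine the optimal dependence. Let $x_1,\dots,x_n$ be independent $N(0,\Sigma)$ vectors, let $S=n^{-1}\sum_ix_ix_i^\top$, and define

$$\mathcal S_k=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ \text{each column has at most }k\text{ nonzeros}\},\qquad \mathcal U=\{\Sigma\in\mathcal S_k:\ \Sigma\succeq I/\kappa\}.$$

Let $n_\star$ be the least $n$ for which some estimator has $\ell\le\varepsilon$ with probability at least $0.9$ for every $\Sigma\in\mathcal U$. Put $L=\log(e+d/k^2)$. For all $7\le k\le d$, $\kappa\ge2$ and $\varepsilon\le\varepsilon_0$, we prove

$$c\min\{k^2\kappa^2L,\ k\sqrt{\kappa dL},\ d\}\ \le\ \varepsilon^2n_\star\ \le\ C\min\{k^2\kappa^2\log d,\ k\sqrt{\kappa d}\,\log d,\ d\}. \tag{2}$$

Here $\varepsilon_0,c,C$ are positive absolute constants, and $c,C$ may change from line to line. The two sides differ by a factor $O(\log d)$, and by $O(\sqrt{\log d})$ when $k\le d^{0.49}$.

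Thus, up to logarithms, sparsity permits $n\ll d$ exactly when $\kappa\ll d/k^2$. This is the square of the range covered by the thresholding guarantee. The lower bound holds even if one only wants the minimum-variance portfolio. Table I collects the comparisons.

**TABLE I.** Sample sizes for fixed $k$ and $\varepsilon$, up to logarithms.

| Method | General $\kappa$ | $\kappa=\sqrt d$ |
|---|---|---|
| Sample covariance | $d$ | $d$ |
| Thresholding (known guarantee) | $\kappa^2$ | $d$ |
| Estimator (1), any tuning | at least $\min\{\kappa^2,d\}$ | at least $d$ |
| Optimal | $\min\{\kappa^2,\sqrt{\kappa d},d\}$ | $d^{3/4}$ |
| Optimal, zero pattern known | $\min\{\kappa,d\}$ | $d^{1/2}$ |

## II. Proposed Algorithm

Throughout, $d\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\pm E\preceq F$ means $-F\preceq E\preceq F$.

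The algorithm maintains a preconditioner $P_t\approx\Sigma+\mu_tI$ while halving $\mu_t$. Set

$$T=\lceil\log_2\kappa\rceil,\qquad \mu_t=2^{-t},\qquad u_t=5\log d+T-t,$$

and let $\varepsilon_t=1/8$ for $t<T$ and $\varepsilon_T=\varepsilon/4$. Stage $t$ uses the sample covariance $S_t$ of a fresh batch of

$$n_t=\big\lceil C_0\,\varepsilon_t^{-2}\,k\,u_t\sqrt{d/\mu_t}\,\big\rceil$$

observations, where $C_0$ is a large absolute constant.

*a) The fitting criterion:* Given $0<\mu\le1$ and $P\succeq\mu I$, put $R=P^{-1/2}$ and $\rho=(d/\mu)^{1/4}$. Let $\mathcal A$ be the set of unit vectors $Rv$ for which $v$ has at most $2k$ nonzero entries, and let

$$\mathcal K=\{w:\|w\|\le1\}\cap\rho\,\mathrm{conv}(\mathcal A).$$

For symmetric $E$, define the seminorm

$$N_{P,\mu}(E)=\max\Big\{\rho\max_{i\le d,\ y\in\mathcal A}|y^\top REe_i|,\ \ \max_{w\in\mathcal K}|w^\top RERw|\Big\}. \tag{3}$$

*b) Update of the estimate:* Choose

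$$B_t\in\arg\min_{B\in\mathcal S_k}N_{P_t,\mu_t}(S_t-B). \tag{4}$$

A minimizer exists because $\mathcal S_k$ is compact.

*c) Update of the preconditioner:* Set

$$P_{t+1}=B_t+\tfrac18P_t+\mu_{t+1}I. \tag{5}$$

> **Algorithm 1: Recursively Preconditioned Sparse Fitting**
> **Input:** the samples, $k$, $\kappa$, $\varepsilon$.
> Set $P_0=2I$.
> **for** $t=0,\dots,T$: compute $B_t$ by (4) and, if $t<T$, $P_{t+1}$ by (5).
> **Output:** $B_T$.

*Remark 1 (Origin of the recursion).* Chains of preconditioners with a decreasing ridge come from spectral sparsification [12], [13], and recursive preconditioning of Gaussian samples is used in [14]. The new ingredient is the criterion (3). Step (4) is a combinatorial search, and Section VI gives polynomial-time replacements in two settings.

## III. A Relative Error Interpretation

Fitting $S$ in the norm $\|RER\|$ would test every direction, and the noise in that norm can be as large as $\sqrt{d/n}$. The criterion (3) tests far fewer directions. It still controls the full norm of a sparse error, because an eigenvector with a large eigenvalue is a short combination of the error's own columns.

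**Lemma 1.** *If $\Delta$ is symmetric with at most $2k$ nonzero entries per column, then $\|R\Delta R\|\le N_{P,\mu}(\Delta)$.*

*Proof:* Write $N=N_{P,\mu}(\Delta)$ and $y_i=R\Delta e_i$. Each nonzero $y_i$ satisfies $y_i/\|y_i\|\in\mathcal A$, so the first term of (3) gives $\|y_i\|\le N/\rho$.

Suppose that $R\Delta Rw=\nu w$ with $\|w\|=1$ and $|\nu|>N$. Since $\|Rw\|_1\le\sqrt{d/\mu}=\rho^2$, we have

$$w=\frac1\nu\sum_i(Rw)_i\,y_i,\qquad \frac1{|\nu|}\sum_i|(Rw)_i|\,\|y_i\|\le\frac{\rho^2N}{|\nu|\rho}\le\rho.$$

The set $\mathcal A$ is symmetric, so $w\in\mathcal K$. The second term of (3) now gives $|\nu|\le N$, a contradiction. ■

## IV. Convergence Analysis

We use one concentration inequality. Let $\mathcal T=-\mathcal T$ be a set on which $v^\top\Sigma v\le1$, and let $\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}v^\top x_1$. Applying [15, Theorem 1.4] to $\Sigma^{1/2}\mathcal T$ shows that, with probability at least $1-e^{-u}$,

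$$\sup_{v\in\mathcal T}|v^\top(S-\Sigma)v|\le C(\alpha+\alpha^2),\qquad \alpha=\frac{\omega(\mathcal T)+\sqrt u}{\sqrt n}. \tag{6}$$

In particular, polarization with $\mathcal T=\{(\pm e_i\pm e_j)/2\}$ gives, with the same probability,

$$\max_{i,j}|S_{ij}-\Sigma_{ij}|\le C\sqrt{u/n}\qquad(n\ge u\ge\log d). \tag{7}$$

**Lemma 2.** *Let $\Sigma\preceq I$ and $\Sigma\preceq P$, with $P$ deterministic. If $u\ge\log d$ and $n\ge\rho^2ku$, then $N_{P,\mu}(S-\Sigma)\le C\rho\sqrt{ku/n}$ with probability at least $1-e^{-u}$.*

*Proof:* The vector $Rx_1$ has covariance at most $I$. The set $\mathcal A$ is a union of unit spheres of at most $d^{2k}$ subspaces, each of dimension at most $2k$. The supremum of $y^\top Rx_1$ over one sphere has mean at most $\sqrt{2k}$ and is a 1-Lipschitz function of a standard Gaussian vector. Hence

$$\omega(R\mathcal A)\le\sqrt{2k}+\sqrt{4k\log d}\le C\sqrt{ku}.$$

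It follows that $\omega(R\mathcal K)\le C\rho\sqrt{ku}$, so (6) bounds the second term of (3).

For the first term, write $y^\top REe_i=v_+^\top Ev_+-v_-^\top Ev_-$ with $v_\pm=(Ry\pm e_i)/2$. These vectors satisfy $v_\pm^\top\Sigma v_\pm\le1$ and form a symmetric set with $\omega\le C\sqrt{ku}$, so (6) applies again. Using $2u$ in both applications makes the total failure probability at most $e^{-u}$. ■

Call stage $t$ *accurate* if $\pm(B_t-\Sigma)\preceq\varepsilon_tP_t$.

**Lemma 3.** *Let $0\preceq\Sigma\preceq I$, and let the $B_t$ in (5) be any symmetric matrices. If all stages before $t$ are accurate, then*

$$\Sigma+\mu_tI\preceq P_t\preceq2(\Sigma+\mu_tI). \tag{8}$$

*If all stages are accurate, then $\pm(B_T-\Sigma)\preceq\frac\varepsilon2(\Sigma+I/\kappa)$.*

*Proof:* Relation (8) holds for $P_0=2I$. If it holds at $t<T$ and stage $t$ is accurate, then

$$\Sigma+\mu_{t+1}I\preceq P_{t+1}\preceq\Sigma+\tfrac14P_t+\mu_{t+1}I\preceq\tfrac32\Sigma+2\mu_{t+1}I.$$

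The last claim follows from $\varepsilon_T=\varepsilon/4$ and $\mu_T\le1/\kappa$. ■

These lemmas give the upper bound in (2).

**Theorem 4.** *(i) Algorithm 1 uses at most $C\varepsilon^{-2}k\sqrt{\kappa d}\log d$ samples. For every $\Sigma\in\mathcal S_k$, singular or not, with probability at least $1-d^{-4}$,*

$$\pm(B_T-\Sigma)\preceq\tfrac\varepsilon2(\Sigma+I/\kappa).$$

*(ii) If $n\ge C\varepsilon^{-2}\min\{k^2\kappa^2\log d,\ k\sqrt{\kappa d}\log d,\ d\}$, then an estimator with values in $\mathcal S_k$ has $\ell\le\varepsilon$ with probability at least $1-d^{-4}$ for every $\Sigma\in\mathcal U$. On this event it is both sparse and positive definite.*

*Proof:* (i) Condition on the batches before stage $t$, and suppose that those stages were accurate. Then $P_t\succeq\Sigma$ by Lemma 3. Write $N=N_{P_t,\mu_t}$. Since $\Sigma$ is feasible in (4), Lemmas 1 and 2 give

$$\|P_t^{-1/2}(B_t-\Sigma)P_t^{-1/2}\|\le N(B_t-\Sigma)\le2N(S_t-\Sigma)\le\varepsilon_t,$$

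except with probability $e^{-u_t}$. As $\sum_te^{-u_t}\le d^{-4}$, Lemma 3 proves the error bound. The number of samples is at most

$$C\varepsilon^{-2}k\sqrt{\kappa d}\sum_{j\ge0}2^{-j/2}(5\log d+j)\le C\varepsilon^{-2}k\sqrt{\kappa d}\log d.$$

(ii) Part (i) gives the middle term, because $I/\kappa\preceq\Sigma$.

For the first term, take $B\in\mathcal S_k$ nearest to $S$ in the entrywise maximum norm. By (7), $\ell(B,\Sigma)\le\kappa\|B-\Sigma\|\le C\kappa k\sqrt{\log d/n}$.

For the last term, (6) gives $\ell(S,\Sigma)\le\varepsilon/3$. Take any $B\in\mathcal S_k$ with $\pm(S-B)\preceq\frac\varepsilon3B$. The matrix $\Sigma$ qualifies, and every such $B$ has $\ell(B,\Sigma)\le\varepsilon$. ■

For $a\ne0$ and weights $w$ with $a^\top w=1$, define the relative excess variance

$$\mathrm{Reg}_a(w,\Sigma)=(w^\top\Sigma w)(a^\top\Sigma^{-1}a)-1.$$

The choice $a=\mathbf 1$ gives the minimum-variance portfolio problem, and a steering vector $a$ gives beamforming.

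**Corollary 5.** *If $\ell(B,\Sigma)\le\varepsilon$, then $w=B^{-1}a/(a^\top B^{-1}a)$ satisfies $\mathrm{Reg}_a(w,\Sigma)\le2\varepsilon^2$ for all $a\neq0$ simultaneously.*

*Proof:* Put $G=\Sigma^{1/2}B^{-1}\Sigma^{1/2}$ and $z=\Sigma^{-1/2}a$. The condition number of $G$ is at most $(1+\varepsilon)/(1-\varepsilon)$. By Kantorovich's inequality,

$$1+\mathrm{Reg}_a=\frac{(z^\top G^2z)(z^\top z)}{(z^\top Gz)^2}\le\frac1{1-\varepsilon^2}\le1+2\varepsilon^2.\qquad■$$

## V. Minimax Lower Bound

The hard matrices consist of one large block, the *hub*, and many small blocks, the *satellites*. Each block has one low-variance direction. Weak entries at random positions link each satellite to the hub. They are too small to detect, but they add up along the low-variance directions.

The use of random supports with bounded column loads, combined with an Assouad argument, follows Cai and Zhou [6]. The amplification by ill-conditioned blocks produces the new rate.

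**Theorem 6.** *Let $7\le k\le d$, $\kappa\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose that a rule $\hat w$ has $\mathrm{Reg}_{\mathbf 1}(\hat w,\Sigma)\le2\varepsilon^2$ with probability at least $0.9$ for every $\Sigma\in\mathcal U$. Then*

$$n\ge c\,\varepsilon^{-2}\min\{k^2\kappa^2L,\ k\sqrt{\kappa dL},\ d\}.$$

*By Corollary 5, the same bound holds for $n_\star$. Both bounds remain true on the subclass $\operatorname{tr}\Sigma^{-1}\le V_0d$, where $V_0$ is an absolute constant.*

*Proof:* The bound is unchanged when $\kappa$ is replaced by $\min\{\kappa,d\}$, so assume $\kappa\le d$.

*a) The blocks.* Let $J_p=\mathbf 1\mathbf 1^\top/p$. There is an absolute $\gamma\in(0,1]$ such that, for every $p\ge2$, some multigraph on $p$ vertices with maximum degree at most 4 has Laplacian $\Lambda_p$ satisfying $\gamma(I-J_p)\preceq\Lambda_p\preceq8I$. One can use a random 4-regular graph for large $p$ [16] and a path for the finitely many remaining $p$.

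For $2\le s\le\kappa$, let $A_{p,s}=\frac4{3s}I+\frac1{80}\Lambda_p$. With $c_1=3\gamma/320$,

$$A_{p,s}\mathbf 1=\tfrac4{3s}\mathbf 1,\qquad \tfrac4{3s}I\preceq A_{p,s}\preceq\tfrac45I,\qquad \tfrac34A_{p,s}\succeq c_1(I+sJ_p)^{-1}. \tag{9}$$

Set $\varepsilon_0=c_1/160$ and $\eta=40\varepsilon$, so that $\eta\le c_1/4\le1/120$.

Let $h=\lfloor k/7\rfloor$. Let $m$ be an even integer with $2\le m\le\kappa$ and $mh\le d/2$, to be chosen in step e). Put

$$g=\lfloor d/(2mh)\rfloor,\qquad r=hg,\qquad p=d-rm.$$

Then $g\ge d/(4mh)$ and $d/4\le rm\le d/2\le p$. The base matrix has a hub of size $p$ and $r$ satellites of size $m$:

$$\Sigma_0=\operatorname{diag}(A_{p,\kappa},A_{m,m},\dots,A_{m,m}).$$

*b) The prior.* Fix $mh$ disjoint cells of $g$ hub vertices, indexed by $(i,j)\in[m]\times[h]$. Vertex $i$ of each satellite links to one vertex in each of the cells $(i,1),\dots,(i,h)$. Draw the links uniformly among configurations in which no hub vertex receives more than $2h$ links. Such configurations exist because $r=hg$.

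Independently, draw uniform signs $\sigma_1,\dots,\sigma_r$. Let $\Delta$ be the symmetric matrix with entry $\sigma_b\delta$ on each link of satellite $b$ and zeros elsewhere, where

$$\delta=\frac{\eta}{h\sqrt{\kappa m}}.$$

Set $\Sigma=\Sigma_0+\Delta$ and $M=\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$.

The satellite–hub block of $\Delta$ has absolute row sums $h\delta$ and absolute column sums at most $2h\delta$. Therefore

$$\|M\|\le\tfrac34\sqrt{\kappa m}\cdot\sqrt2\,h\delta\le2\eta\le\tfrac14,$$

and this remains true if links are deleted. Each column of $\Sigma$ has at most $5+2h\le k$ nonzeros. Thus (9) gives $\Sigma\in\mathcal U$ and

$$\Sigma\succeq\tfrac34\Sigma_0\succeq\Sigma_*:=c_1\operatorname{diag}(I+\kappa J_p,\ I+mJ_m,\dots,I+mJ_m)^{-1}. \tag{10}$$

In particular, $\operatorname{tr}\Sigma^{-1}\le3d/c_1$.

*c) A good portfolio reveals most signs.* Changing the signs of coordinates preserves the class. We may therefore replace $\mathbf 1$ by a vector $a\in\{\pm1\}^d$ that equals $1$ on the hub and sums to zero on each satellite.

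Let $z=\Sigma_0^{-1/2}a/\|\Sigma_0^{-1/2}a\|$, and let $v_b$ be the unit vector proportional to the indicator of satellite $b$. By (9), $v_b^\top z=0$, and $z$ equals a constant $\zeta\ge d^{-1/2}$ on the hub. Summing over the $mh$ links of satellite $b$ gives

$$v_b^\top Mz=\sigma_b\beta,\qquad \beta=\tfrac34\zeta\eta\sqrt m,\qquad r\beta^2\ge\eta^2/8.$$

The optimal weights $w_*$ satisfy $\Sigma_0^{1/2}w_*=c_*y$, where $y=(I+M)^{-1}z$ and $c_*>0$. Put $\hat y=\Sigma_0^{1/2}\hat w/c_*$. Since $a^\top(\hat w-w_*)=0$,

$$\mathrm{Reg}_a(\hat w,\Sigma)=\frac{(\hat w-w_*)^\top\Sigma(\hat w-w_*)}{w_*^\top\Sigma w_*}=\frac{(\hat y-y)^\top(I+M)(\hat y-y)}{z^\top(I+M)^{-1}z}\ge\tfrac9{16}\|\hat y-y\|^2.$$

Also $\|y-z+Mz\|\le\frac43\|M\|^2\le6\eta^2$. Whenever the rule succeeds, we thus have

$$\|\hat y-z+Mz\|\le2\varepsilon+6\eta^2\le\eta/10.$$

Decode $\hat\sigma_b=-\operatorname{sgn}(v_b^\top\hat w)=-\operatorname{sgn}(v_b^\top\hat y)$, with $\operatorname{sgn}0=1$. A wrong sign forces $|v_b^\top(\hat y-z+Mz)|\ge\beta$. As the $v_b$ are orthonormal, at most a fraction $0.08$ of the signs are wrong on success. Hence

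$$\frac1r\sum_b\mathbb P(\hat\sigma_b\ne\sigma_b)\le0.18. \tag{11}$$

*d) The data hide each sign.* Fix $b$, and condition on the links and signs of all other satellites. Fewer than $g/2$ vertices in any cell already have $2h$ links. So the $mh$ links of satellite $b$ are conditionally independent, each uniform on at least $g/2$ vertices. Let $Z\in\{0,1\}^{m\times p}$ be their incidence matrix.

Write $\Sigma=\Sigma^-+\Delta_b$, where $\Delta_b$ contains these links. As in (10), $\Sigma^-\succeq\Sigma_*$. Samples with covariance $\Sigma$ can be generated from samples with covariance $\Sigma_*+\Delta_b$ by adding independent $N(0,\Sigma^--\Sigma_*)$ noise. The law of that noise does not depend on $Z$ or $\sigma_b$, so it suffices to bound the testing error in the model $\Sigma_*+\Delta_b$.

In that model the other satellites are independent noise. After whitening by $\Sigma_*$, the hub and satellite $b$ have covariance $I+K$, where

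$$K=\sigma_b\begin{pmatrix}0&H^\top\\H&0\end{pmatrix},\qquad H=\frac\delta{c_1}(I+\mathbf 1\mathbf 1^\top)^{1/2}Z(I+\kappa J_p)^{1/2}.$$

Let $Z'$ be an independent copy of $Z$, with corresponding $H'$ and $K'$ for the same sign. Let $o_i\le h$ count the links of vertex $i$ on which $Z$ and $Z'$ agree. Different rows use disjoint cells, so

$$HH'^\top=\frac{\delta^2}{c_1^2}(I+\mathbf 1\mathbf 1^\top)^{1/2}\Big[\operatorname{diag}(o_i)+\frac{\kappa h^2}p\mathbf 1\mathbf 1^\top\Big](I+\mathbf 1\mathbf 1^\top)^{1/2}.$$

This matrix is positive semidefinite, with norm at most

$$\frac{2m\delta^2}{c_1^2}\Big(h+\frac{\kappa h^2m}p\Big)\le\frac{4\eta^2}{c_1^2}\le\frac14.$$

Taking $Z'=Z$ gives $\|H\|\le1/2$, which confirms that $\Sigma_*+\Delta_b\succ0$.

Let $f_K$ be the density of $N(0,I+K)$. A Gaussian integral gives

$$\int f_Kf_{K'}/f_0=\det(I-KK')^{-1/2}=\det(I-HH'^\top)^{-1}\le e^{2\operatorname{tr}HH'^\top}.$$

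Let $\mathbb Q_\pm$ be the law of $n$ samples given $\sigma_b=\pm1$, averaged over $Z$, and let $\mathbb Q_0$ be the law with $K=0$. Put $\theta=4n\delta^2/c_1^2$ and $O=\sum_io_i$. Since

$$\operatorname{tr}HH'^\top=\frac{\delta^2}{c_1^2}\Big[2O+\frac{\kappa h^2(m+m^2)}p\Big],$$

we obtain

$$1+\chi^2(\mathbb Q_\pm\|\mathbb Q_0)\le\mathbb E\exp\{\theta(O+2\kappa h^2m^2/d)\}. \tag{12}$$

The variable $O$ is a sum of independent Bernoulli variables with total mean at most $2mh/g\le8m^2h^2/d$. Put $D=d/k^2$. Using $e^\theta-1\le\theta e^\theta$ and $h\le k/7$, the logarithm of the right side of (12) is at most $\frac8{49}m^2\theta(\kappa+e^\theta)/D$. Consequently, if

$$m^2\theta(\kappa+e^\theta)\le D, \tag{13}$$

then both $\chi^2$ divergences are at most $1/4$, and $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/2$. Every decoder then errs on each $\sigma_b$ with probability at least $1/4$, contradicting (11).

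*e) Choice of parameters.* The left side of (13) increases with $\theta$, and $\theta\le Cn\varepsilon^2/(k^2\kappa m)$. Thus any admissible pair $(m,\theta_0)$ satisfying (13) yields $n\ge c\,\varepsilon^{-2}k^2\kappa\,m\theta_0$. It remains to find a pair with

$$m\theta_0\ge c\min\{\kappa L,\ \sqrt{DL/\kappa},\ D/\kappa\}.$$

Suppose first that $D\ge4\kappa L$. Let $m$ be the largest even integer not exceeding $\min\{\kappa,\sqrt{D/(\kappa L)}\}$, and let $\theta_0=L/12$. Then $m\ge2$, $mh\le\sqrt d/7$ and $m^2\theta_0\kappa\le D/12$. Moreover,

$$m^2/D\le\min\{\kappa^2/D,\ 1/\kappa\}\le D^{-1/3}.$$

Since $D\ge8$, we have $L\le2\log D$, and so $\theta_0e^{\theta_0}\le e^{2\theta_0}/2\le D^{1/3}/2$. Hence (13) holds, and $m\theta_0\ge\frac1{24}\min\{\kappa L,\sqrt{DL/\kappa}\}$.

Suppose instead that $D<4\kappa L$. Take $m=2$ and $\theta_0=D/(24\kappa)<L/2$. From $L\le\sqrt{e+D}$ we get $\sqrt{e+D}\le\sqrt e+4\kappa\le5\kappa$, so $e^{\theta_0}\le5\kappa$. Again (13) holds, and $m\theta_0=D/(12\kappa)$. ■

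## VI. Efficient Variants and Comparisons

Lemma 3 allows any accurate stage in place of (4), and we give two such replacements. Each is analyzed under (8), with the index $t$ dropped from $P$, $\mu$, $u$ and $S$. If an inaccurate stage destroys positive definiteness, the output may be arbitrary.

### A. Inverse covariance with bounded trace

Suppose that $\operatorname{tr}\Sigma^{-1}\le Vd$ for a known $V\ge1$. For bounded $V$, this still permits $\kappa$ of order $d$.

Let $\tilde S$ be obtained by zeroing the entries of $S$ whose magnitude is at most the bound in (7). Let $Q$ be the projector onto the eigenvectors of $P$ with eigenvalue at most $\xi=k\sqrt{u/(\mu Vd)}$. Replace (4) by

$$B_t=\tilde S+Q(S-\tilde S)Q. \tag{14}$$

This restores the sample covariance on the low-variance subspace, so the estimate is sparse plus low rank.

**Theorem 7.** *With update (14), $C\varepsilon^{-2}k\sqrt{\kappa Vd\log d}$ samples give $\ell\le\varepsilon$ with probability at least $1-d^{-4}$, for every $\Sigma\in\mathcal U$ with $\operatorname{tr}\Sigma^{-1}\le Vd$. Each of the $T+1$ stages uses one eigendecomposition.*

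*Proof:* Put $E=\tilde S-\Sigma$. On the event (7), $E$ vanishes off the support of $\Sigma$, so $\|E\|\le Ck\sqrt{u/n_t}$. We have

$$B_t-\Sigma=(I-Q)E+QE(I-Q)+Q(S-\Sigma)Q.$$

The matrices $R$ and $Q$ commute, $\|R(I-Q)\|\le\xi^{-1/2}$ and $\|R\|\le\mu^{-1/2}$. Also $\operatorname{rank}Q\le\xi\operatorname{tr}P^{-1}\le\xi Vd$.

Apply (6) to the image under $R$ of the unit sphere in the range of $Q$. This set has $\omega\le\sqrt{\operatorname{rank}Q}$. For $n_t\ge\xi Vd+u$, and after adjusting constants, with probability at least $1-e^{-u}$,

$$\|R(B_t-\Sigma)R\|^2\le\frac C{n_t}\Big(\frac{k^2u}{\xi\mu}+\xi Vd+u\Big)\le\frac{C\big(k\sqrt{uVd/\mu}+u\big)}{n_t}.$$

Take $n_t=\lceil C\varepsilon_t^{-2}(k\sqrt{u_tVd/\mu_t}+u_t)\rceil$. The first terms sum geometrically, and $\sum_tu_t\le C\sqrt\kappa\log d$. Lemma 3 completes the proof. ■

*Remark 2 (Matching logarithms).* Fix $V\ge V_0$, and let $7\le k\le d^{0.49}$ and $\varepsilon\le\varepsilon_0$. On this subclass, Theorems 6 and 7, together with thresholding and the sample covariance, identify the optimal sample size up to constants as

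$$\varepsilon^{-2}\min\{k^2\kappa^2\log d,\ k\sqrt{\kappa d\log d},\ d\}.$$

It is attained in polynomial time.

### B. Known zero pattern

Now suppose that $\Sigma$ is supported on a known symmetric pattern with at most $k$ positions per column. This is the covariance graph model [17]. We use the generalized least squares projection of Anderson [18].

**Theorem 8.** *For every such pattern, a polynomial-time estimator has $\ell\le\varepsilon$ on $\mathcal U$, with probability at least $1-d^{-4}$, from $C\varepsilon^{-2}\min\{k\kappa\log d,d\}$ samples. For $7\le k\le d$ and $\varepsilon\le\varepsilon_0$, some pattern requires $c\,\varepsilon^{-2}\min\{k\kappa,d\}$ samples.*

*Proof:* Let $\mathcal L$ be the space of matrices $R\Delta R$ with $\Delta$ symmetric and supported on the pattern. Give it the Frobenius inner product, and let $(F_j)$ be an orthonormal basis. We claim that

$$\sum_jF_j^2\preceq(4k/\mu)I. \tag{15}$$

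Fix a unit vector $v$. For $F=R\Delta R$, we have $Fv=\sum_i(Rv)_i\,y_i$, where $y_i=R\Delta e_i$ is column $i$ of $FP^{1/2}$. Each $y_i$ lies in a fixed subspace $\mathcal V_i$ of dimension at most $k$.

The map $F\mapsto(y_i)\in\bigoplus_i\mathcal V_i$ has operator norm at most $\|P\|^{1/2}\le2$. The map $(y_i)\mapsto\sum_i(Rv)_i\,y_i$ has squared Hilbert–Schmidt norm $\sum_i(Rv)_i^2\dim\mathcal V_i\le k/\mu$. Their composition therefore satisfies $\sum_j\|F_jv\|^2\le4k/\mu$, which is (15).

Let $z=Rx_1$, and let $Y=\sum_j(z^\top F_jz)F_j$ be the projection of $zz^\top$ onto $\mathcal L$. Then $\mathbb EY=R\Sigma R\preceq I$ and $\operatorname{Var}(z^\top F_jz)\le2$. Choose the basis so that these coefficients are uncorrelated. By (15), $\|\mathbb EY^2\|\le1+8k/\mu\le9k/\mu$.

Given $n$ independent copies of a symmetric random matrix with $\|\mathbb EY^2\|\le\sigma^2$, Minsker's spectrally truncated mean $\hat Y$ satisfies $\|\hat Y-\mathbb EY\|\le\sigma\sqrt{s/n}$ with probability at least $1-2de^{-s/2}$ [19, Theorem 3.1]. Take $s=4u$ and $B_t=P^{1/2}\hat YP^{1/2}$. With $n_t=\lceil C\varepsilon_t^{-2}ku_t/\mu_t\rceil$, the stage is accurate except with probability $e^{-u_t}$. These batch sizes sum to at most $C\varepsilon^{-2}k\kappa\log d$, and Lemma 3 applies. The sample covariance gives the term $d$.

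For the lower bound, use the proof of Theorem 6 with $m=2$ and one fixed link configuration. Then $O=2h$ in (12), and the same contradiction arises whenever $\theta(2h+8\kappa h^2/d)\le1/5$. Hence

$$n\ge c\,\varepsilon^{-2}\frac{h^2\kappa}{h+\kappa h^2/d}\ge c\,\varepsilon^{-2}\min\{k\kappa,d\}.\qquad■$$

For fixed $k$, not knowing the pattern costs only a logarithm in absolute error. In relative error, it can cost a power of the dimension.

### C. The log-determinant estimator

Finally, the estimator (1) misses the optimal rate even when it is solved exactly.

**Proposition 9.** *Let $\kappa\ge4$, $v_\pm=(e_1\pm e_2)/\sqrt2$ and $\Sigma=I-(1-1/\kappa)v_-v_-^\top\in\mathcal S_2$. If $n<\min\{\kappa^2/144,\ d/12\}$, then with probability at least $1-e^{-n(d-1)/16}$, the solution $\hat\Sigma$ of (1) has $\ell(\hat\Sigma,\Sigma)>1/2$ for all $\lambda\ge0$ and $\tau>0$ simultaneously.*

*Proof:* The variable $n\operatorname{tr}S$ dominates a $\chi^2_{n(d-1)}$ variable, so $\operatorname{tr}S\ge d/4$ with the stated probability. Optimality in (1) gives

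$$\hat\Sigma=S+\tau\hat\Sigma^{-1}-\Gamma,$$

where $\Gamma$ has zero diagonal, $|\Gamma_{ij}|\le\lambda$, and $\Gamma_{12}=\lambda$ if $\hat\Sigma_{12}>0$.

Suppose that $\ell\le1/2$. Then $2\hat\Sigma_{12}=v_+^\top\hat\Sigma v_+-v_-^\top\hat\Sigma v_-\ge\frac12-\frac3{2\kappa}>0$. Therefore

$$\lambda=-v_-^\top\Gamma v_-\le v_-^\top\hat\Sigma v_-\le\frac3{2\kappa}.$$

Since $S$ has rank at most $n$, we have $\|S\|_{\mathrm F}\ge\operatorname{tr}S/\sqrt n\ge d/(4\sqrt n)\ge2\lambda d$. Thus

$$\tfrac32\operatorname{tr}S\ge\langle\hat\Sigma,S\rangle\ge\|S\|_{\mathrm F}^2-\lambda d\|S\|_{\mathrm F}\ge\frac{(\operatorname{tr}S)^2}{2n}.$$

This forces $n\ge d/12$, a contradiction. ■

## VII. Conclusions

Up to logarithms, estimating a sparse covariance matrix well enough to invert it takes $\min\{k^2\kappa^2,k\sqrt{\kappa d},d\}/\varepsilon^2$ samples, and so does learning its minimum-variance portfolio. The upper bound comes from fitting in a progressively refined preconditioned geometry. The lower bound comes from undetectable entries that accumulate along low-variance directions. Two questions remain open on the full class: the exact logarithmic factor, and whether the rate can be attained in polynomial time. Remark 2 settles both for $k\le d^{0.49}$ when $\operatorname{tr}\Sigma^{-1}=O(d)$.
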